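# Two Hidden Layers Enable Pseudorandomness: The Depth Threshold for Efficient Variation-Norm ReLU Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** At what depth does norm-controlled ReLU regression stop being tractable? We consider compositions of $L$ ReLU blocks of unrestricted width on $[0,1]^d$, with $d$ fixed and a bounded layer-sum variation cost. At every fixed depth the minimax risk is $\widetilde O(n^{-1/2})$, and for one hidden layer a convex program attains this bound in polynomial time. We prove that the second hidden layer already restores the curse of dimensionality. If Ring-LWE with quasi-polynomial modulus is hard in polynomial time, the best risk of a polynomial-time estimator for two hidden layers is $n^{-4/(d+4)+o(1)}$, the rate for arbitrary twice differentiable functions. Without noise it is $n^{-4/d+o(1)}$ for $d\ge4$, although $\widetilde O(1/n)$ is statistically possible. Adaptive queries do not help. The least cost of fitting $m$ points cannot be approximated within $m^{1/2-2/d-\varepsilon}$. All these lower bounds follow from one structural theorem: two hidden layers generate a pseudorandom copy of the classical hypercube of smooth bumps, at nearly the cost of a single sinusoid of the same frequency. The key step is an exact representation of a lattice generator as a bounded mixture of low-degree polynomial phases.

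## 1 Introduction

Norm bounds give neural networks estimation rates whose exponents do not deteriorate with the input dimension (Barron, 1993; Neyshabur et al., 2015; Bach, 2017; Golowich et al., 2018). For one hidden layer the theory is also constructive. The norm is described by the Radon transform (Ongie et al., 2020), and in fixed dimension, training is a convex program of polynomial size (Pilanci & Ergen, 2020). Deep variation spaces were introduced to extend this theory to more layers (Parhi & Nowak, 2022; Nakhleh & Nowak, 2026). The statistical bounds have been extended, but the description and the algorithm have not, even for two hidden layers.

Jiang, Gao and Cai (2026) analyze the univariate case. They show that $L$ blocks of total cost $A$ have derivative variation at most $2\kappa$, where $\kappa=(A/L)^L$. At low budget the minimax risk is that of this classical envelope, with leading term $\kappa^{2/5}n^{-4/5}$. They leave open the computational cost of their estimators. In dimension $d$ the corresponding envelope has rate $n^{-4/(d+4)}$, which is much slower than the rate of the network class when $d$ is large. This raises a question:

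> *For which depths can an efficient estimator extract more from the budget than second-order smoothness?*

Two hidden layers are the critical case. Familiar hardness proofs let the dimension grow and rule out algorithms polynomial in $d$. They do not apply when $d$ is fixed and time $n^{C(d)}$ is allowed, since one hidden layer is then easy. An estimator in this setting can inspect every cell of the target's grid, so the whole table of values has to look random. Evaluating a lattice generator directly takes three hidden layers: one to read digits, one to multiply, and one to reduce modulo one. With two layers there is even a reason to expect an algorithm. If the first layer treats the input coordinates separately, the second produces a mixture of rank-one tensors, and a singular value decomposition detects it.

**Our contributions.** We show that the threshold lies between one and two hidden layers. The main result concerns the bump hypercube $\sum_z\xi_z\phi(Nx-z)$ behind the classical lower bounds for smooth functions. For every $\varepsilon>0$, we construct a random table $\xi$ on at least $N^{d-\varepsilon}$ cells for which two blocks realize this function with $\kappa=N^{2+\varepsilon}$. Under Ring-LWE, no algorithm running in time polynomial in $N$ can tell the table from one with independent entries (Theorem 3.3). Independent entries would need $\kappa$ at least about $N^{d/2}$.

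Together with a matching estimator, this determines the exponent of the best polynomial-time risk (Theorem 3.4). For $\kappa=1$ and $d\ge5$, the risks are as follows, up to factors $n^{o(1)}$.

| | unit noise | no noise |
|---|---|---|
| any fixed depth, unlimited time | at most $n^{-1/2}$ | at most $n^{-1}$ |
| one hidden layer, polynomial time | at most $n^{-1/2}$ | at most $n^{-1}$ |
| **two hidden layers, polynomial time** | $n^{-4/(d+4)}$ | $n^{-4/d}$ |

Further layers leave the last row unchanged. The construction has two more consequences. For efficient estimators, a composition of two Barron functions is as hard as an arbitrary Lipschitz function (Corollary 3.5). And the two-layer cost of a data set has no efficiently computable description, even up to a polynomial factor (Corollary 3.6).

**Main proof ideas.** Index the cells by their $t\asymp\log N$ digits. One block cheaply computes all products of $\delta t$ digit indicators. A second block then cheaply computes $\cos Q$ for every polynomial $Q$ of degree $\delta t$ in the digits, and every bounded mixture of such functions. The size of the coefficients of $Q$ is irrelevant, because they can be reduced modulo $2\pi$.

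A single low-degree phase is not pseudorandom, but a mixture can be. The Chinese remainder theorem splits a Ring-LWE generator into many factors, each a function of a modular sum of digit contributions. Concentration approximates such a factor by a low-degree phase on most inputs. This alone does not suffice, since the exceptional inputs depend on the secret key. We therefore average over random shifts. The remaining error is again a function of the same modular sum, so it can be removed by iteration. The resulting representation is exact, and its total weight is so close to one that all the factors can be multiplied together.

### 1.1 Related work and scope

Deriving hardness of learning from cryptography goes back to Valiant (1984) and Kearns & Valiant (1994). For networks in growing dimension, see Daniely & Vardi (2021), Chen et al. (2022), who treat two hidden layers, and Li et al. (2024). Those results separate polynomial from superpolynomial time as $d$ grows. Ours identifies a rate exponent at fixed dimension and bounded norm. Parkinson et al. (2024) and arXiv:2612.20642 establish statistical and approximation benefits of a second norm-bounded hidden layer. Corollary 3.6 is a barrier of the kind introduced by Razborov & Rudich (1997), which Vardi & Shamir (2020) apply to deeper networks in high dimension.

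The generator is the ring construction of Banerjee, Peikert & Rosen (2012), with errors in place of rounding. Its security proof and its evaluation through discrete logarithms are theirs. Restricting a sum to its typical range is a standard device for probabilistic polynomials (Alman & Williams, 2015), and polynomials modulo one are studied by Bhrushundi et al. (2019). The new ingredients are the exact representation (Lemma 4.1) and its two-block realization (Lemma 4.3).

The upper bounds show that our exponents are sharp, and they use known tools. These are the anchored identity of Jiang et al. (2026), multiscale residual constraints (Nemirovski, 1985), the simplex tests of Kur & Putterman (2022) for convex regression, and difference-of-convex fitting (Siahkamari et al., 2020).

## 2 Problem setup

**Regression model.** Let $\mu$ be the uniform law on $\Omega=[0,1]^d$. The data are
$$Y_i=f(X_i)+\sigma W_i,\qquad 1\le i\le n,$$
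with independent $X_i\sim\mu$ and $W_i\sim N(0,1)$, and $\sigma\in\{0,1\}$. The risk of $\widehat f$ over a class is the supremum of $\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2$ over its members. An *active* estimator chooses each $X_i$ itself after seeing the earlier responses.

**Blocks and their cost.** With $\rho(u)=\max\{u,0\}$, a block is a map
$$s(x)=\sum_jv_j\rho(w_j^\top x-\beta_j)+Vx+v_0$$
between Euclidean spaces, with finitely many terms. Following Parhi & Nowak (2022) and Jiang et al. (2026), its cost is
$$\|s\|=\sum_j\|v_j\|_1\|w_j\|_2+\|s(0)\|_1+\sum_r\|s(e_r)-s(0)\|_1 .$$
The first sum is the *ridge cost*, and the rest are the *anchor terms*.

We use two facts from Jiang et al. (2026, Lemma F.2 and its proof). First, $\operatorname{Lip}(s)\le\|s\|$. Second, let $\Delta$ be the matrix with columns $s(e_r)-s(0)$. There are vectors $\alpha_j$ with entries in $[0,1]$ such that
$$s(y)=\text{const}+\Delta y+\sum_jv_j\max\big\{\langle(1-\alpha_j)\odot w_j,y\rangle-\beta_j,\ -\langle\alpha_j\odot w_j,y\rangle\big\},\tag{1}$$
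where $\odot$ is the entrywise product.

**Deep class.** Let $\mathcal C_L(A)$ consist of the functions $\Omega\to[-1,1]$ that are uniform limits of compositions $s_L\circ\dots\circ s_1$ with $\sum_\ell\|s_\ell\|\le A$. Widths and intermediate dimensions are unrestricted, and each block contributes one hidden layer. The product of the block costs is at most
$$\kappa=(A/L)^L .$$

**Computation.** An estimator is *efficient* if a randomized algorithm, given the data and afterwards a point $x$, returns $\widehat f(x)$ in time polynomial in $n$. The polynomial may depend on $d$ and $L$. Real numbers are read to polynomially many digits, and guarantees must hold for every valid rounding. The real operations below can be performed to that accuracy in polynomial time, and we suppress the exponentially small errors. Two sequences of distributions are *indistinguishable* if every family of polynomial-size circuits accepts them with probabilities whose difference decays faster than any inverse polynomial.

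For $k$ a power of two, put $\mathcal O_k=\mathbb Z[X]/(X^k+1)$.

**Assumption 2.1 (Ring-LWE).** For every $C$ there are a constant $c_0$ and efficiently samplable laws $\chi_k$ on $\mathcal O_k$, with coefficients bounded by $k^{c_0}$, such that the following holds. Let $q=q_k$ be a product of distinct primes congruent to $1$ modulo $2k$, with $\log q=\Theta(\log^2k)$. Independently draw $\mathsf s,\mathsf e_j\sim\chi_k$ and uniform $\mathsf a_j\in\mathcal O_k/q$. Then $(\mathsf a_j,\mathsf a_j\mathsf s+\mathsf e_j)_{j\le k^C}$ is indistinguishable from uniform.

This is the usual short-secret form of Ring-LWE, with $\chi_k$ a truncated discrete Gaussian. It is supported by quantum reductions from worst-case ideal lattice problems with approximation factor $2^{O(\log^2k)}$ (Lyubashevsky et al., 2010, 2013; Peikert et al., 2017). Only polynomial hardness is assumed.

**Notation.** Constants $c,C$ may depend on $d$, $L$ and other parameters declared fixed. The notation $\widetilde O$ also hides powers of $\log n$. We write $\operatorname{Rad}_n(\mathcal F)$ for the supremum, over $x_1,\dots,x_n\in\Omega$, of $\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\epsilon_if(x_i)|$, with independent uniform signs $\epsilon_i$.

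## 3 Main results

We begin with the upper bounds, one pair without a time limit and one pair in polynomial time. The construction in Section 3.2 then shows that the second pair is optimal as soon as $L=2$.

### 3.1 Upper bounds: with and without a time limit

Let $|h|_{\rm DC}$ be the infimum of $\operatorname{Lip}(u)+\operatorname{Lip}(v)$ over decompositions $h=u-v$ with $u,v$ convex on $\Omega$.

**Proposition 3.1 (Envelope and complexity).** *Every $f\in\mathcal C_L(A)$ has $|f|_{\rm DC}\le d\,2^L\kappa$. If $\kappa\ge1$, then $\operatorname{Rad}_n(\mathcal C_L(A))\le C\kappa/\sqrt n$.*

Define
$$r_1(n,\kappa)=\kappa^{2d/(d+4)}n^{-4/(d+4)},\qquad r_0(n,\kappa)=\kappa^2n^{-4/d}.$$
Both equal one at $\kappa=n^{2/d}$.

**Theorem 3.2 (Upper bounds).** *Fix $d,L\ge1$ and let $1\le\kappa\le n^{2/d}$. The following hold over $\mathcal C_L(A)$.*

*(a) Some estimator has risk $\widetilde O(\kappa/\sqrt n)$ when $\sigma=1$, and $\widetilde O(\kappa^2/n)$ when $\sigma=0$. For $L=1$ it can be chosen efficient.*

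*(b) Some efficient estimator has risk $\widetilde O(r_1(n,\kappa))$ when $\sigma=1$. If $d\ge4$, some efficient estimator has risk $\widetilde O(r_0(n,\kappa))$ when $\sigma=0$.*

### 3.2 A pseudorandom hypercube inside two blocks

Fix an integer base $b\ge4$ and let $N$ be a power of $b$. A point $z\in\{0,\dots,N-1\}^d$ has $t=d\log_bN$ digits in total. Let $\mathcal Z$ be the set of points whose digits all lie in $\mathcal D=\{1,\dots,b-2\}$. We identify $\mathcal Z$ with $\mathcal D^t$ and put $M=|\mathcal Z|=(b-2)^t$. For any $\varepsilon>0$, a large enough base gives $M\ge N^{d-\varepsilon}$.

Fix a smooth, polynomial-time computable $\phi:\mathbb R^d\to[0,1]$ that is supported in $[\frac14,\frac34]^d$ and equals one on $[\frac13,\frac23]^d$. For a table $\xi\in[-1,1]^{\mathcal Z}$, set
$$f_\xi(x)=\sum_{z\in\mathcal Z}\xi_z\,\phi(Nx-z).$$
Let $\xi^\circ$ have independent entries $\cos(2\pi U_z)$, with $U_z$ uniform on $[0,1]$.

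**Theorem 3.3 (Pseudorandom hypercube).** *Suppose Assumption 2.1 holds, and fix $d\ge1$, $b\ge4$ and $\varepsilon>0$. For large $N$ there is a random table $\xi\in[-1,1]^{\mathcal Z}$ with two properties.*

*(a) It is indistinguishable from $\xi^\circ$ by circuits of size polynomial in $N$ that see the entire table.*

*(b) For every outcome of $\xi$, all $L\ge2$ and all $A>0$,*
$$\lambda f_\xi\in\mathcal C_L(A)\qquad\text{whenever}\qquad0\le\lambda\le\min\{1,\kappa N^{-2-\varepsilon}\}.$$
*Only two blocks are nonlinear, and the dimension between them is at most $N^\varepsilon$.*

A $C^2$ ball of radius $\kappa$ contains these hypercubes at amplitude of order $\kappa N^{-2}$. Two blocks imitate them at almost the same amplitude, in every dimension.

### 3.3 The efficient rate

**Theorem 3.4 (Lower bound from two hidden layers on).** *Suppose Assumption 2.1 holds. Fix $d\ge1$, $L\ge2$, $\sigma\in\{0,1\}$ and $\varepsilon>0$, and let the budgets $A_n$ satisfy $1\le\kappa_n\le n^{2/d}$. For all large $n$, every efficient estimator, active or not, has risk at least*
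$$n^{-\varepsilon}\,r_\sigma(n,\kappa_n)$$
*over $\mathcal C_L(A_n)$.*

Here the threshold for $n$ may depend on the estimator. The exponents in Theorem 3.2(b) are therefore optimal. For $d\ge5$ and $\kappa=1$, the bounds of Theorem 3.2(a) are efficiently attainable if and only if $L=1$. In terms of sample size, risk $r$ under unit noise is possible with $\widetilde O(r^{-2})$ observations, but efficient estimation of two hidden layers takes $r^{-(d+4)/4+o(1)}$.

The phenomenon does not depend on the ReLU. For $h(x)=\int e^{\mathrm i\omega^\top x}\nu(d\omega)$, Barron's constant is $B(h)=\int\|\omega\|_2\,d|\nu|$. Compositions of such functions were studied by Lee et al. (2017). Let $\mathcal B$ contain all maps $G\circ g:\Omega\to[-1,1]$ with $B(G)\le1$ and $\sum_jB(g_j)\le1$, for any intermediate dimension.

**Corollary 3.5 (Two Barron functions).** *Let $\sigma=1$ and fix $d$ and $\varepsilon>0$. Under Assumption 2.1, every efficient estimator has risk at least $n^{-2/(d+2)-\varepsilon}$ over $\mathcal B$ for large $n$. A histogram estimator attains $O(n^{-2/(d+2)})$.*

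### 3.4 No efficient formula for the cost

Given $m$ rational labelled points in $\Omega\times[-1,1]$, let $\mathrm{OPT}$ be the infimum of those $\kappa\ge1$ for which a member of $\mathcal C_L(L\kappa^{1/L})$ fits every label within $1/4$.

**Corollary 3.6 (Inapproximability).** *Fix $d\ge5$, $L\ge2$ and $\varepsilon>0$. Under Assumption 2.1, no polynomial-time algorithm always returns a value between $\mathrm{OPT}$ and $m^{1/2-2/d-\varepsilon}\,\mathrm{OPT}$.*

Thus no counterpart of the Radon formula for two hidden layers can yield a polynomial-time computation of the least cost of a data set.

## 4 Proof overview and key lemmas

### 4.1 Modular sums as mixtures of low-degree phases

A function on a finite product set has *degree at most $D$* if it is a sum of functions of at most $D$ coordinates each. For $D\ge1$, define the *phase norm*
$$\|h\|_{[D]}=\inf\Big\{\sum_r|c_r|:\ h=\sum_rc_re^{\mathrm iQ_r},\ Q_r\text{ real of degree at most }D\Big\},$$
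where the sums are finite and $c_r\in\mathbb C$. It does not increase under taking real parts or under coordinatewise substitution of variables. Moreover,
$$\|hh'\|_{[D]}\le\|h\|_{[D]}\|h'\|_{[D]},\qquad\|h\|_{[D]}\le\sum_z|h(z)|.\tag{2}$$
The first inequality holds because adding phases does not raise their degree. For the second, identify each factor set with a cyclic group. The indicator of a point is then an average of degree-one phases.

**Lemma 4.1 (Exact representation).** *Let $P$ be odd, let $1\le D\le t$, and suppose $\eta=8Pe^{-D^2/(1300t)}<1$. Write $\Sigma(u)=u_1+\dots+u_t$ on $\mathbb Z_P^t$. Then every $G:\mathbb Z_P\to\mathbb C$ satisfies*
$$\|G\circ\Sigma\|_{[D]}\le\frac{\|G\|_\infty}{1-\eta}.$$

*Proof.* For $v\in\mathbb Z_P$, let $\arg(v)\in(-\pi,\pi)$ be the argument of $e^{2\pi\mathrm iv/P}$. This is an odd function of $v$. For $a\in\mathbb Z_P$, put $S_a(u)=\sum_i\arg(au_i)$. Then $S_a$ has degree one, and $e^{\mathrm iS_a(u)}=e^{2\pi\mathrm ia\Sigma(u)/P}$.

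Call $u$ *typical* if $|S_a(u)|\le D/8$ for all $a$. For uniform $u$, the summands of $S_a$ are independent, centered and bounded by $\pi$. By Hoeffding's inequality, $u$ is atypical with probability at most $2Pe^{-D^2/(128\pi^2t)}$. The Taylor polynomial $T(y)=\sum_{j\le D}(\mathrm iy)^j/j!$ satisfies
$$|T(y)-e^{\mathrm iy}|\le\frac{(D/8)^{D+1}}{(D+1)!}\le(e/8)^{D+1}\le e^{-D}\qquad(|y|\le D/8).$$

Suppose first that $G=e^{\mathrm ig}$ with $g:\mathbb Z_P\to[-\pi,\pi]$. Expand $g(v)=\sum_a\widehat g_ae^{2\pi\mathrm iav/P}$, where $|\widehat g_a|\le\pi$. For $r\in\mathbb Z_P^t$, define
$$Q_r(u)=\operatorname{Re}\sum_a\widehat g_a\,e^{-2\pi\mathrm ia\Sigma(r)/P}\,T\big(S_a(u+r)\big),\qquad H(u)=\mathbb E_r\,e^{\mathrm iQ_r(u)},$$
with $r$ uniform. The function $H$ has three properties.

1. Each $Q_r$ is real of degree at most $D$, so $\|H\|_{[D]}\le1$.
2. If $u+r$ is typical, then $|Q_r(u)-g(\Sigma(u))|\le\pi Pe^{-D}$. For every fixed $u$, the point $u+r$ is uniform. Hence
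$$|H(u)-G(\Sigma(u))|\le\pi Pe^{-D}+4Pe^{-D^2/(128\pi^2t)}\le\eta .$$
3. The value $Q_r(u)$ depends only on $u+r$ and on $\Sigma(r)=\Sigma(u+r)-\Sigma(u)$. Taking $u+r$ as the averaging variable shows that $H(u)$ depends only on $\Sigma(u)$.

Thus $G\circ\Sigma=H+G'\circ\Sigma$ for some $G'$ with $\|G'\|_\infty\le\eta$.

Let $\Lambda$ be the supremum of $\|G\circ\Sigma\|_{[D]}$ over $\|G\|_\infty\le1$. It is finite by (2). We have shown that $\|G\circ\Sigma\|_{[D]}\le1+\eta\Lambda$ for unimodular $G$. Every $G$ with $\|G\|_\infty\le1$ is the average of two unimodular functions, so $\Lambda\le1+\eta\Lambda$. ∎

### 4.2 A pseudorandom table of bounded phase norm

**Lemma 4.2.** *Under Assumption 2.1, for every fixed $\delta\in(0,1)$ and large $N$ there is a random table $\xi\in[-1,1]^{\mathcal Z}$, indistinguishable from $\xi^\circ$, all of whose outcomes satisfy $\|\xi\|_{[\lceil\delta t\rceil]}\le3$.*

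Up to a tiny error, $\xi_z$ is the cosine of a rescaled coefficient of $\mathsf a\prod_i\mathsf s_{i,z_i}\in\mathcal O_k/q$. The ring dimension $k$ is a small power of $N$. The corresponding exponential is a product of at most $k^2$ functions of modular sums, and Lemma 4.1 gives each of them norm $1+O(k^{-3})$. Their product has bounded norm by (2). The Ring-LWE errors are small enough to be absorbed into the norm as well, which is why no observation noise is needed. Appendix A gives the proof.

### 4.3 Realization in two blocks

For $h(x)=\int e^{\mathrm i\omega^\top x}\nu(d\omega)$, put $\|h\|_{(p)}=\int(1+\|\omega\|_2)^p\,d|\nu|$.

**Lemma 4.3.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for large $N$. If a real table satisfies $\|\xi\|_{[\lceil\delta t\rceil]}\le3$, then $f_\xi=F\circ\Psi$ on $\Omega$, where $\Psi:\mathbb R^d\to\mathbb R^R$, $F:\mathbb R^R\to\mathbb R$, $F(0)=0$, and*
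$$\max\Big\{R,\ \sup_x\|\Psi(x)\|_2,\ \|F\|_{(2)}\Big\}\le N^\varepsilon,\qquad\sum_j\|\Psi_j\|_{(p)}\le N^{p+\varepsilon}\quad(p=1,2).$$

Excluding the digits $0$ and $b-1$ leaves gaps at every scale, so each digit is read by a dilate of one fixed smooth function. A product of $\delta t$ such readers has total Fourier mass $C^{\delta t}$, and the scale factor $N^p$ is paid only once. Appendix B proves the lemma and deduces Theorem 3.3.

### 4.4 Testing

**Lemma 4.4.** *Let $\xi$ be indistinguishable from $\xi^\circ$. Let $N$ and $\lambda\in(0,1]$ depend on $n$, with $n$ and $1/\lambda$ at most polynomial in $N$. Suppose that either $\sigma=1$ and $n\lambda^2\le M/4$, or $\sigma=0$ and $n\le M/4$. Then, for large $n$, every efficient active estimator has risk at least $c\lambda^2M/N^d$ over any class containing all outcomes of $\lambda f_\xi$.*

With independent entries, the data say little about the value in a randomly chosen cell. An estimator with small risk would predict that value for the pseudorandom table, and so distinguish the two. Appendix C proves this lemma and the lower bounds of Section 3.

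### 4.5 Upper bounds

The efficient estimator is a difference of convex functions whose residuals have small sums over all simplices. Its error is again a difference of convex functions. It is therefore within $\epsilon$ of an affine function on each of $O((\kappa/\epsilon)^{d/2})$ convex cells. One simplex inside each cell controls the error there, and the algorithm never has to find the cells. Appendix D gives the details.

## 5 Discussion

In one dimension, Jiang et al. (2026) show that a wide network class has the risk of its second-order envelope, because it contains the relevant spline hypercubes. In high dimension the class is too small to contain the corresponding hypercubes. Theorem 3.3 shows that two hidden layers contain a pseudorandom substitute. Their low-budget term $\kappa^{2/5}n^{-4/5}$ thus extends to every dimension as $\kappa^{2d/(d+4)}n^{-4/(d+4)}$, provided that estimators are required to be efficient. In particular, under Assumption 2.1, no polynomial-time training method attains the Rademacher rate uniformly over the two-layer class when $d\ge5$.

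The lower bounds are conditional, and they determine exponents only. For $d\le4$ we identify the efficient rate under noise but do not prove a gap to the statistical rate. Without noise, our bounds match only for $d\ge4$.

Two questions about the construction remain. It uses commutativity of the ring, and we do not know how to base it on plain LWE. It also uses a wide second block, because the averaging in Lemma 4.1 involves many phases. We do not know whether a narrow second block is equally hard.

## Impact Statement

This work is mathematical. Its worst-case constructions do not assert that any particular practical data set is hard to learn.

## AI Disclosure Statement

An AI system developed the arguments and wrote this manuscript. The proofs have not been independently refereed.

## Appendix A. The generator: proof of Lemma 4.2

**Parameters.** Linnik's theorem states that every residue class coprime to its modulus $m$ contains a prime at most $m^{O(1)}$, with an absolute exponent. Apply it to the classes $1+2kj$ modulo $2k^2$, for $0\le j<k$. This gives $k$ distinct primes congruent to $1$ modulo $2k$, all at most $k^{C_0}$ for an absolute constant $C_0$.

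Set
$$D=\lceil\delta t\rceil,\qquad\gamma=\frac{\delta^2}{1300(C_0+4)},\qquad k=2^{\lfloor\gamma t\rfloor}.$$
Then $t=\Theta(\log k)$, and $N,M\le k^C$ for a constant $C$. Take $c_0$ and $\chi_k$ from Assumption 2.1 for this $C$, and put $E=tk^{(c_0+1)t}$. Multiply the primes above until their product $q$ first exceeds $4\pi ME$. This uses $O(\log k)$ primes, and $\log q=\Theta(\log^2k)$.

**The table.** Draw a uniform $\mathsf a\in\mathcal O_k/q$. Draw $\mathsf s_{i,c}\sim\chi_k$ for $i\le t$ and $c\in\mathcal D$, and $\mathsf e_v\sim\chi_k$ for every nonempty word $v$ over $\mathcal D$ of length at most $t$. All draws are independent. Define
$$\mathsf y_\emptyset=\mathsf a,\qquad\mathsf y_{vc}=\mathsf y_v\,\mathsf s_{i,c}+\mathsf e_{vc}\quad(v\in\mathcal D^{i-1},\ c\in\mathcal D).$$
Write $[\mathsf y]$ for the constant coefficient of $\mathsf y$. With independent uniform $U_z\in[0,1]$, put
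$$\vartheta_z=\frac{[\mathsf y_z]+U_z}{q}\bmod1,\qquad\xi_z=\cos(2\pi\vartheta_z)\qquad(z\in\mathcal D^t).$$

**Indistinguishability.** In hybrid $i$, the values $\mathsf y_v$ with $|v|=i$ are independent and uniform, and later levels follow the recursion. Hybrid $0$ produces $\xi$. Hybrid $t$ produces exactly the law of $\xi^\circ$.

In hybrid $i-1$, fix $c\in\mathcal D$. The pairs $(\mathsf y_v,\mathsf y_{vc})$, for $v\in\mathcal D^{i-1}$, are at most $M$ Ring-LWE samples. Their secret $\mathsf s_{i,c}$ is used nowhere else, and the rest of the table can be generated from them in polynomial time. By Assumption 2.1 we may replace the values $\mathsf y_{vc}$ by uniform ones. Doing this for each $c$ in turn yields hybrid $i$. There are fewer than $bt$ replacements in total, and a polynomial in $N$ is a polynomial in $k$. Hence $\xi$ and $\xi^\circ$ are indistinguishable.

**Removing the errors.** Unrolling the recursion gives
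$$\mathsf y_z=\mathsf a\prod_i\mathsf s_{i,z_i}+\sum_i\mathsf e_{z_1\dots z_i}\prod_{j>i}\mathsf s_{j,z_j}.$$
Coefficient norms in $\mathcal O_k$ satisfy $\|\mathsf{uv}\|_\infty\le k\|\mathsf u\|_\infty\|\mathsf v\|_\infty$, so the last sum has coefficients at most $E$. Let $\theta_z=[\mathsf a\prod_i\mathsf s_{i,z_i}]/q$. Modulo one, $\vartheta_z$ and $\theta_z$ differ by at most $2E/q\le1/(2\pi M)$. The second inequality in (2) gives
$$\|e^{2\pi\mathrm i\vartheta}-e^{2\pi\mathrm i\theta}\|_{[D]}\le1.\tag{3}$$

**Factorization.** Choose integers $c_p$ with $1/q=\sum_{p\mid q}c_p/p$. For each prime $p\mid q$, the polynomial $X^k+1$ has $k$ distinct roots $\zeta\in\mathbb F_p$. They satisfy $\sum_\zeta\zeta^j=0$ for $0<j<k$, so $[\mathsf y]=k^{-1}\sum_\zeta\mathsf y(\zeta)$ in $\mathbb F_p$. Evaluation at $\zeta$ is a ring homomorphism. Therefore
$$e^{2\pi\mathrm i\theta_z}=\prod_{p\mid q}\prod_\zeta\exp\Big(\frac{2\pi\mathrm i}p\;c_pk^{-1}\mathsf a(\zeta)\prod_i\mathsf s_{i,z_i}(\zeta)\Big),\tag{4}$$
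where the products inside the exponential are taken in $\mathbb F_p$. There are at most $k^2$ factors.

Fix $(p,\zeta)$ and a generator of $\mathbb F_p^\times$. If $\mathsf s_{i,c}(\zeta)\ne0$, let $u_i(c)\in\{0,\dots,p-2\}$ be its discrete logarithm. Otherwise let $u_i(c)=tp$. The integer $\sum_iu_i(z_i)$ determines $\prod_i\mathsf s_{i,z_i}(\zeta)$: it is at least $tp$ exactly when the product vanishes, and otherwise it is a logarithm of the product.

This integer is less than the odd number $P=2t^2p+1$. So the factor indexed by $(p,\zeta)$ equals $G(\sum_iu_i(z_i))$ for a unimodular function $G$ on $\mathbb Z_P$. For large $N$ we have $P\le k^{C_0+1}$, and the choice of $\gamma$ gives
$$8Pe^{-D^2/(1300t)}\le8k^{C_0+1}e^{-\delta^2t/1300}\le8k^{-3}.$$
Lemma 4.1, together with (2) and (4), yields
$$\|e^{2\pi\mathrm i\theta}\|_{[D]}\le(1-8k^{-3})^{-k^2}\le2 .$$
Adding (3) and taking real parts gives $\|\xi\|_{[D]}\le3$. ∎

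## Appendix B. The two-block realization

### B.1 Proof of Lemma 4.3

The norm $\|\cdot\|_{(2)}$ is submultiplicative, and it does not increase when $h(x)$ is replaced by $h(cx)$ with $0<c\le1$. Also $\|h(N\cdot)\|_{(p)}\le N^p\|h\|_{(2)}$ for $p=1,2$.

**Reading digits.** For $c\in\{0,\dots,b-1\}$, fix a smooth 1-periodic function $I_c$ with values in $[0,1]$. On one period, let it be supported in $[\frac cb,\frac{c+1}b]$ and equal to one on $[\frac cb+b^{-2},\frac{c+1}b-b^{-2}]$. Let position $i$ refer to the $j$-th most significant digit of coordinate $l$, and set $I_{i,c}(x)=I_c(b^{j-1}x_l)$. Write $z_i$ for the digit of $z$ in position $i$.

Suppose $Nx-z\in[\frac14,\frac34]^d$ with $z\in\{0,\dots,N-1\}^d$. In terms of fractional parts,
$$\{b^{j-1}x_l\}=\frac{z_i+\{b^jx_l\}}b .$$
If $i$ is the last position of its coordinate, or if the next digit lies in $\mathcal D$, then $\{b^jx_l\}\in[\frac1b,1-\frac1b]$. In either case
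$$I_{i,c}(x)=\mathbf 1\{z_i=c\}\quad\text{for all }c.\tag{5}$$

**The inner map.** Put $D=\lceil\delta t\rceil$. The coordinates of $\Psi$ are
$$\psi_0(x)=\sum_{z\in\mathbb Z^d}\phi(Nx-z),\qquad\psi_1=\sum_i(I_{i,0}+I_{i,b-1}),\qquad\psi_{S,c}=\prod_{i\in S}I_{i,c_i},$$
where $S$ ranges over sets of $D$ positions and $c\in\mathcal D^S$. Thus $R\le2+(eb/\delta)^D$ and $\|\Psi(x)\|_2\le t+\sqrt R$.

Each function $I_{i,c}(\cdot/N)$ has $\|\cdot\|_{(2)}$ at most a constant, and so does $\psi_0(\cdot/N)$. By submultiplicativity and dilation,
$$\sum_j\|\Psi_j\|_{(p)}\le CtR\,C^DN^p .$$

**The outer map.** Write $\xi=\sum_rc_re^{\mathrm iQ_r}$ with $\sum_r|c_r|\le4$ and
$$Q_r(z)=\sum_{S,c}\omega_{r,S,c}\,\mathbf 1\{z_S=c\}.$$
The indicators are integers, so each coefficient may be reduced to $[-\pi,\pi]$ without changing $e^{\mathrm iQ_r}$. Fix smooth compactly supported functions $\Phi_0,\Phi_1$ such that $\Phi_0(u)=u$ on $[0,1]$, $\Phi_1(0)=1$, and $\Phi_1=0$ on $[1,\infty)$. Define
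$$F(y)=\Phi_0(y_0)\,\Phi_1(y_1)\,\operatorname{Re}\sum_rc_r\exp\Big(\mathrm i\sum_{S,c}\omega_{r,S,c}\,y_{S,c}\Big).$$
Then $F(0)=0$ and $\|F\|_{(2)}\le C(1+\pi\sqrt R)^2\le CR$.

**The identity.** Let $x\in\Omega$. If $\psi_0(x)=0$, both $F(\Psi(x))$ and $f_\xi(x)$ vanish. Otherwise $x$ lies in the support of a unique bump, indexed by some $z$.

If $z\in\mathcal Z$, then (5) applies at every position. Hence $\psi_1(x)=0$ and $F(\Psi(x))=\phi(Nx-z)\xi_z$.

If $z\notin\mathcal Z$, choose a coordinate containing a forbidden digit and take its least significant forbidden digit. Equation (5) applies at that position. Hence $\psi_1(x)\ge1$, and $F(\Psi(x))=0=f_\xi(x)$.

**The bounds.** The quantities $R$, $\sup\|\Psi\|_2$, $\|F\|_{(2)}$ and $N^{-p}\sum_j\|\Psi_j\|_{(p)}$ are all at most $Ct(C/\delta)^{\delta t+1}$, with $C$ independent of $\delta$. We have $t=d\log_bN$, and $\delta\log(C/\delta)\to0$ as $\delta\to0$. So a small enough $\delta$ makes this at most $N^\varepsilon$ for large $N$. ∎

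### B.2 From Fourier norms to blocks

The following conversion is standard (cf. Klusowski & Barron, 2018).

**Lemma B.1.** *Let $h:\mathbb R^m\to\mathbb R$ satisfy $\|h\|_{(2)}\le K$, and let $r\ge1$. On the ball of radius $r$ about the origin, $h$ is a uniform limit of blocks of cost at most $2(r+m+1)K$.*

*Proof.* Write $h(x)=\int\cos(\omega^\top x+\varphi(\omega))\,d|\nu|$. For $\omega\neq0$, let $g(u)=\cos(\|\omega\|_2u+\varphi(\omega))$ and $u=\omega^\top x/\|\omega\|_2$. For $|u|\le r$,
$$g(u)=g(-r)+g'(-r)(u+r)+\int_{-r}^rg''(v)\rho(u-v)\,dv .$$
The integral has ridge cost at most $2r\|\omega\|_2^2$. Replacing the integrals over $v$ and $\omega$ by finite sums gives uniformly convergent blocks of ridge cost at most $2rK$. The anchor points lie in the ball and $|h|\le K$, so the anchor terms are eventually at most $(2m+2)K$. ∎

### B.3 Proof of Theorem 3.3

Take $\delta$ from Lemma 4.3 with $\varepsilon/8$ in place of $\varepsilon$, and take $\xi$ from Lemma 4.2. This gives (a).

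Apply Lemma B.1 to each coordinate of $\Psi$, with radius $\sqrt d$, and stack the resulting blocks. Their costs add. Apply the lemma to $F$ with radius $N^{\varepsilon/8}+1$. It follows that $f_\xi$ is a uniform limit of compositions $s_2\circ s_1$ with
$$\|s_1\|\le K_1=CN^{2+\varepsilon/8},\qquad\|s_2\|\le K_2=CN^{\varepsilon/4}.$$
Since $F(0)=0$, we may subtract a constant tending to zero and assume $s_2(0)=0$.

Let $a=A/L$ and define
$$\tilde s_1=\frac a{K_1}s_1,\qquad\tilde s_2(y)=\lambda a^{2-L}s_2\Big(\frac{K_1y}a\Big).$$
Then $\|\tilde s_1\|\le a$. The ridge cost of $\tilde s_2$ is at most $\lambda a^{1-L}K_1K_2$. So is each of its $R$ anchor differences, because $\operatorname{Lip}(s_2)\le K_2$. For large $N$ we have $(1+R)K_1K_2\le N^{2+\varepsilon}$, and thus
$$\|\tilde s_2\|\le a\,\lambda N^{2+\varepsilon}/\kappa\le a .$$
Follow these two blocks by $L-2$ maps $u\mapsto au$, each of cost $a$. The composition is $\lambda s_2\circ s_1$, and its total cost is at most $A$. Since $|\lambda f_\xi|\le1$, this proves (b). ∎

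## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 4.4

Given a table $\xi$, run the estimator on simulated observations of $\lambda f_\xi$. Then draw $Z$ uniformly from $\mathcal Z$, and $X$ uniformly from $(Z+[\frac13,\frac23]^d)/N$. Accept if $|\widehat f(X)-\lambda\xi_Z|\le\lambda/10$. This test has size polynomial in $N$.

**Independent entries.** Fix a table, and let $n_z$ be the number of observations in the support of bump $z$. Compare the law of the estimator's transcript with its law after $\xi_z$ is set to zero.

If $\sigma=1$, the chain rule bounds the Kullback–Leibler divergence by $\lambda^2\mathbb En_z/2$, with the expectation taken under the original table. Since $\sum_zn_z\le n$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $z$, by
$$\sqrt{n\lambda^2/(4M)}\le\tfrac14 .$$
If $\sigma=0$, the two runs coincide unless $n_z>0$. The average distance is then at most $n/M\le1/4$.

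Now let the table be $\xi^\circ$. In the run with $\xi^\circ_Z$ set to zero, the prediction is independent of $\xi^\circ_Z$. An interval of length $1/5$ contains $\xi_Z^\circ$ with probability at most $\arccos(4/5)/\pi<1/4$. Hence the actual test accepts $\xi^\circ$ with probability at most $1/2$.

**Pseudorandom entries.** By indistinguishability, the test rejects $\xi$ with probability at least $1/3$ for all large $n$. The density of $X$ is at most $3^dN^d/M$, and $f_\xi(X)=\xi_Z$. If the estimator has risk $r$, Markov's inequality gives
$$\frac13\le\frac{100}{\lambda^2}\cdot\frac{3^dN^d}M\,r .$$
This is the claim. ∎

### C.2 Proof of Theorem 3.4

Fix a small $\varepsilon'>0$, and choose $b$ so that $M\ge N^{d-\varepsilon'}$. Use the table of Theorem 3.3 for $\varepsilon'$, with $\lambda=\kappa N^{-2-\varepsilon'}$.

If $\sigma=1$, let $N$ be the least power of $b$ with $N^{d+4}\ge\kappa^2n$. Then $n\lambda^2\le N^{d-2\varepsilon'}\le M/4$ for large $n$.

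If $\sigma=0$, let $N$ be the least power of $b$ with $N^{d-\varepsilon'}\ge4n$. Then $n\le M/4$.

In both cases $\kappa\le n^{2/d}$ implies $\kappa\le N^2$, so $\lambda\le1$ and $\lambda f_\xi\in\mathcal C_L(A_n)$. By Lemma 4.4 the risk is at least
$$c\,\kappa^2N^{-4-3\varepsilon'}\ge c'\,r_\sigma(n,\kappa)\,n^{-C\varepsilon'},$$
where $C$ depends only on $d$. Choose $\varepsilon'<\varepsilon/C$. ∎

### C.3 Proof of Corollary 3.5

Members of $\mathcal B$ are 1-Lipschitz. A histogram with cell width $h$ has risk $O(h^2+1/(nh^d))$, which gives the upper bound.

For the lower bound, take $b$ as above, and take $\xi,F,\Psi$ from Lemmas 4.2 and 4.3 for $\varepsilon'$. Put
$$\lambda=N^{-1-2\varepsilon'},\qquad g=N^{-1-\varepsilon'}\Psi,\qquad G(y)=\lambda F(N^{1+\varepsilon'}y).$$
Then $\sum_jB(g_j)\le1$, $B(G)\le1$, and $G\circ g=\lambda f_\xi$. Let $N$ be the least power of $b$ with $N^{d+2}\ge n$, so that $n\lambda^2\le M/4$ for large $n$. Lemma 4.4 gives risk at least $cN^{-2-5\varepsilon'}$. Take $\varepsilon'$ small. ∎

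### C.4 Proof of Corollary 3.6

Given a table, form $m=M$ points at the centers of the bumps. Label them by the entries, rounded within $1/100$. For the table of Theorem 3.3 with parameter $\varepsilon'$, we have $\mathrm{OPT}\le N^{2+\varepsilon'}$.

For $\xi^\circ$, the signs of the entries are independent and uniform, and the average of $|\xi_z^\circ|$ tends to $2/\pi$ in probability. So with probability $1-o(1)$, every function fitting the labels has empirical correlation at least $1/3$ with these signs. By Proposition 3.1 and Markov's inequality, $\mathrm{OPT}\ge c\sqrt M$ with probability at least $1/2$, for a small constant $c$.

For small $\varepsilon'$ and large $b$, the ratio $c\sqrt M/N^{2+\varepsilon'}$ eventually exceeds $M^{1/2-2/d-\varepsilon}$. An approximation algorithm would therefore distinguish the two tables. ∎

## Appendix D. Proofs of the upper bounds

### D.1 Proof of Proposition 3.1

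**Envelope.** The functional $|\cdot|_{\rm DC}$ is a seminorm that vanishes on constants. The identity
$$\max\{u_1-v_1,u_2-v_2\}=\max\{u_1+v_2,u_2+v_1\}-(v_1+v_2)$$
gives $|\max\{h_1,h_2\}|_{\rm DC}\le2(|h_1|_{\rm DC}+|h_2|_{\rm DC})$. For a vector-valued map, let $|g|_{\rm DC}$ be the sum over its coordinates. Then (1) gives $|s\circ g|_{\rm DC}\le2\|s\|\,|g|_{\rm DC}$. The identity map has seminorm at most $d$, so iteration proves the bound for finite networks. It passes to uniform limits by the Arzelà–Ascoli theorem.

**Complexity.** A block of zero cost makes the composition constant, so assume all costs are positive. Let $\mathcal H_\ell$ contain the functions
$$\frac{\langle c,g(x)-g(0)\rangle}{\prod_{i\le\ell}\|s_i\|},\qquad g=s_\ell\circ\dots\circ s_1,\quad\|c\|_\infty\le1 .$$
By the preceding paragraph they are bounded by a constant $C_\ell$. The class $\mathcal H_0$ consists of linear functions and has $\operatorname{Rad}_n(\mathcal H_0)\le d/\sqrt n$.

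By (1), $\mathcal H_{\ell+1}$ lies in the absolutely convex hull of $\mathcal H_\ell$ and the functions
$$\rho(h-\beta)-\rho(-\beta)-h',\qquad h,h'\in\mathcal H_\ell .$$
We may restrict to $|\beta|\le C_\ell$, since larger biases give no new functions. The contraction inequality yields
$$\operatorname{Rad}_n(\mathcal H_{\ell+1})\le C\operatorname{Rad}_n(\mathcal H_\ell)+C/\sqrt n .$$
Finally, $f-f(0)$ lies in the closure of $\kappa\mathcal H_L$, and $|f(0)|\le1$. ∎

### D.2 Proof of Theorem 3.2(a)

Use least squares over the class. For $\sigma=1$, the basic inequality bounds the expected empirical error by a constant times the Gaussian complexity, which is at most $C\sqrt{\log n}\operatorname{Rad}_n$. Symmetrization and contraction bound the expected difference between population and empirical errors by $C\operatorname{Rad}_n$. This gives $\widetilde O(\kappa/\sqrt n)$.

For $\sigma=0$ we use the following consequence of Srebro et al. (2010, Theorem 1). Let $f$ and all members of $\mathcal F$ be bounded by a constant, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. With probability at least $1-1/n$, every $g\in\mathcal F$ satisfies
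$$\|g-f\|_{L^2(\mu)}^2\le2\|g-f\|_n^2+C\log^3n\,\big(\operatorname{Rad}_n(\mathcal F)^2+1/n\big).\tag{6}$$
Proposition 3.1 then gives $\widetilde O(\kappa^2/n)$.

Now let $L=1$. By (1), each member of the class is a limit of combinations of a constant and ridges with bounded parameters, with coefficient sum at most $C\kappa$ in absolute value. Restrict the ridge parameters to a grid of mesh $n^{-3}$, and require $|g|\le2$ on a grid of the same mesh in $\Omega$. The resulting class is bounded, obeys the same Rademacher bound, and approximates $f$ uniformly within $O(1/n)$. Least squares over it is a convex quadratic program of size $n^{O(d)}$. ∎

### D.3 Proof of Theorem 3.2(b)

Put $K=d\,2^L\kappa$. We use two classical facts, valid for $0<\epsilon\le K$.

- A convex $K$-Lipschitz function on $\Omega$ is within $\epsilon$ of a maximum of $C(K/\epsilon)^{d/2}$ affine minorants (Dudley, 1974; see Balázs et al., 2015).
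- Such functions, normalized to vanish at the origin, have sup-norm metric entropy at most $C(K/\epsilon)^{d/2}$ (Bronshtein, 1976).

Consider variables $u_i,v_i\in\mathbb R$ and $p_i,p_i'\in[-K,K]^d$ subject to
$$u_j\ge u_i+p_i^\top(X_j-X_i),\qquad v_j\ge v_i+p_i'^\top(X_j-X_i)\qquad(1\le i,j\le n).\tag{7}$$
A solution defines the convex function $\widehat u(x)=\max_i\{u_i+p_i^\top(x-X_i)\}$, and likewise $\widehat v$. Both are $\sqrt dK$-Lipschitz and take the values $u_i$ and $v_i$ at $X_i$. The estimator $\widehat f$ is $\widehat u-\widehat v$ clipped to $[-1,1]$. By Proposition 3.1, the values and subgradients of a decomposition $f=u-v$ satisfy (7).

**No noise.** Add the constraints $|u_i-v_i-Y_i|\le1/n$ and solve the linear program. The possible outputs form a class of entropy at most $C(K/\epsilon)^{d/2}$. For $d\ge4$, Dudley's entropy integral bounds its Rademacher complexity by $CKn^{-2/d}\log n$. Inequality (6) gives risk $\widetilde O(\kappa^2n^{-4/d})$.

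**Unit noise.** Let $\mathcal S$ be the set of simplices in $\Omega$ with vertices in $n^{-2}\mathbb Z^d$. It has $n^{O(d^2)}$ members. With $n_S$ the number of design points in $S$, add to (7) the constraints
$$\Big|\sum_{X_i\in S}(Y_i-u_i+v_i)\Big|\le\sqrt{C_1n_S\log n}\qquad(S\in\mathcal S).\tag{8}$$
Return zero if the program is infeasible. For a large enough $C_1$, Gaussian and Chernoff bounds give an event of probability at least $1-1/n$ on which two statements hold. The true function satisfies (8), and $n_S\ge n\mu(S)/2$ whenever $\mu(S)\ge C_1\log n/n$. We work on this event.

*Partition.* Let $h=\widehat u-\widehat v-f$ and $U=u+v+\widehat u+\widehat v$. The first classical fact partitions $\Omega$ into at most $C(K/\epsilon)^{d/2}$ convex cells. On each cell, $0\le U-\ell_0\le\epsilon$ for an affine function $\ell_0$.

On such a cell, the concave function $\ell_0-(U-u)$ lies between $u-\epsilon$ and the convex function $u$. By separation, some affine function also lies between $u-\epsilon$ and $u$. The same holds for the other three summands of $U$. So on each cell $\Gamma$ there is an affine $\ell$ with $|h-\ell|\le4\epsilon$.

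*One test per cell.* Let $m=\max_\Gamma|\ell|$, attained at $x_0$. On $\Gamma'=x_0+\frac14(\Gamma-x_0)$, the function $\ell$ has constant sign and magnitude at least $m/2$.

Suppose $\mu(\Gamma)\ge C_2\log n/n$ for a large constant $C_2$. A simplex of maximal volume in $\Gamma'$ has volume at least $c\mu(\Gamma)$, and hence inradius at least $c/n$. Shrink it by one half about its incenter and round its vertices to the grid. For large $n$, this gives $S\in\mathcal S$ with $S\subset\Gamma'$ and $\mu(S)\ge c\mu(\Gamma)$.

Both $f$ and $\widehat u-\widehat v$ satisfy (8), so
$$n_S\,(m/2-4\epsilon)\le2\sqrt{C_1n_S\log n}.$$
Since $n_S\ge cn\mu(\Gamma)$, it follows that
$$\int_\Gamma h^2\,d\mu\le C\Big(\epsilon^2\mu(\Gamma)+\frac{\log n}n\Big).$$
Clipping only reduces the error. It also ensures that each smaller cell contributes at most $4C_2\log n/n$. Summing over cells and including the exceptional event gives
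$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\le C\Big(\epsilon^2+(K/\epsilon)^{d/2}\frac{\log n}n\Big).$$
The choice $\epsilon=K^{d/(d+4)}(\log n/n)^{2/(d+4)}$ gives risk $\widetilde O(r_1(n,\kappa))$. ∎
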